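\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bP}{\mathbf P}
\newcommand{\sP}{\mathsf P}
\newcommand{\hP}{\widehat{\mathbf P}}
\newcommand{\hs}{\widehat s}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp error rates for spatial-sign-based multilinear\\ principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
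Spatial-sign-based multilinear principal component analysis (SMPCA), introduced by Yang, Liang, Zhou and Feng, estimates mode-wise loading spaces from heavy-tailed tensors. The existing guarantee for its alternating updates gives consistency only when the sample size $M$ is much larger than $p^2\log p$, where $p$ is the number of tensor entries. We bound the error of the same procedure for every $M\ge2$ and every $p$. Under the same separable elliptical model, one sweep from any starting point estimates the joint projector with normalized error of order $\sqrt{D/(MK)}$ divided by the eigengap, where $K$ is the rank of the projector and $D$ is its number of free parameters. A lower bound for the algorithm shows that this order is exact. The non-iterative initial estimator is more accurate and attains the minimax rate. For balanced tensors it needs no condition on the radial distribution, and from order three onward it is consistent with two observations. Under an explicit sample-size condition, the iterates also converge geometrically to the unique global maximizer of the sample criterion. The proofs rest on a Hanson--Wright inequality for spatial signs centered at the sample spatial median.
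\end{abstract}

\noindent\textbf{Keywords:} elliptical distribution, minimax rate, multilinear principal component analysis, spatial median, spatial sign, tensor data

\section{Introduction}

Principal component analysis (PCA) of matrix- or tensor-valued observations is usually carried out mode by mode, so that a few small loading matrices replace a very large one. Two-directional PCA \cite{ZZ} takes the leading eigenvectors of each mode-wise scatter matrix. Multilinear PCA (MPCA) \cite{Lu} starts from these eigenvectors and updates one mode at a time, after projecting the data on the current loading spaces of the other modes. Both methods use second moments and are sensitive to heavy tails. For elliptical vectors, a standard remedy is to replace the centered observations by their spatial signs, which leaves the principal subspaces unchanged \cite{DVT,DTV,Zhao}.

Yang, Liang, Zhou and Feng \cite{YLZF} combined these ideas in SMPCA. For $M$ observations of size $P_1\times\cdots\times P_N$ from a separable elliptical distribution, their main statistical result (Theorem~4.7 of \cite{YLZF}) bounds the error of every exact block update, uniformly over the current loading spaces. With $p=\prod_nP_n$, it assumes $p/M\to0$ and gives the order $p\sqrt{\log p/M}$ for fixed ranks and eigengaps. The proof goes through the operator-norm error of the full $p\times p$ spatial-sign covariance matrix, and the authors raise the possibility of better rates from the Kronecker structure. A sharper operator-norm bound would not be enough. When $M<p$ the sample matrix is singular, and its error is at least of the order of the population eigenvalues.

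Results for Gaussian tensors indicate what to aim for. Partial-trace estimators of a Kronecker covariance can be consistent at a fixed sample size \cite{MH}. For centered Gaussian data, maximum likelihood estimates the largest factor at the operator-norm rate $\max_nP_n/\sqrt{Mp}$, without a condition-number bound; this was proved by He and Cheng \cite{HC}, building on \cite{FORW}. For elliptical tensors, Liu et al.\ \cite{Liu} use spatial signs to estimate sparse precision factors, with bounds containing an approximation term that does not decrease with $M$. Alternating multilinear methods have been analyzed in low-rank-plus-noise models \cite{Hung,ZX,OY}. None of these results gives the error of SMPCA. The main obstacle is the spatial median, which makes the centered signs dependent and need not be close to the true center when $M$ is small.

This paper makes three contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
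\item We prove a Hanson--Wright inequality for the median-centered spatial-sign covariance matrix (Theorem~\ref{thm:hw}). It holds for all $M\ge2$, all $p$ and arbitrary radii, and it remains informative about mode-wise scatter matrices when $M\ll p$.
\item We obtain the sharp uniform rate for the block updates (Theorem~\ref{thm:block}, the main result) and the sharp rate for the initial estimator (Theorem~\ref{thm:init}). Both have versions that need neither inverse radial moments nor a bounded condition number. We also prove geometric convergence of the iterates to the global maximizer (Theorem~\ref{thm:conv}), where \cite{YLZF} gives convergence of the objective values.
\item We give matching lower bounds (Theorem~\ref{thm:lower}). The initial estimator is minimax rate-optimal, and the alternating sweeps can increase its error by an unbounded factor.
\end{enumerate}
Table~\ref{tab} compares the rates in the simplest case.

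\begin{table}[h]
\centering
\caption{Loading-space errors under the assumptions of \cite{YLZF}, for $P_1=\cdots=P_N=P$ and fixed ranks and eigengaps}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
& Yang et al.\ \cite{YLZF}, for $M\gg P^N$ & This paper, for $M\ge2$\\
\midrule
Initial estimator & $P\sqrt{\log P/M}$ & $P^{1-N/2}/\sqrt M$\\
Any block update & $P^N\sqrt{\log P/M}$ & $\sqrt{P/M}$\\
Updates are consistent if & $M\gg P^{2N}\log P$ & $M\gg P$\\
\bottomrule
\end{tabular}
\end{table}

Section~2 fixes the notation and the model, and Section~3 recalls the procedure. Section~4 states the results and Section~5 discusses their scope. Appendix~A contains auxiliary lemmas and Appendix~B the proofs.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\ip AB=\tr(A^TB)$. The tensor order is $N\ge2$ and the prescribed ranks satisfy $1\le K_n<P_n$. Put
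\[
p=\prod_nP_n,\qquad p_{-n}=p/P_n,\qquad K=\prod_nK_n,\qquad K_{-n}=K/K_n,
\]
\[
k_n=\min(K_n,P_n-K_n),\qquad D_n=K_n(P_n-K_n),\qquad D=\sum_nD_n.
\]
Thus $D$ is the structural dimension $\mathrm{df}_{\mathrm{ten}}$ of \cite{YLZF}, and $k_nP_n\le2D_n$.

\subsection{Tensor operations and subspace distances}

Let $X_{(n)}\in\mathbb R^{P_n\times p_{-n}}$ be the mode-$n$ unfolding of a tensor with vectorization $x\in\mathbb R^p$. For symmetric $H$ and $W$ of sizes $P_n$ and $p_{-n}$, let $W\otimes_nH$ be the Kronecker product that acts as $H$ on mode $n$ and as $W$ on the other modes. Then $x^T(W\otimes_nH)x=\ip{X_{(n)}WX_{(n)}^T}{H}$.

A mode-$n$ loading space is identified with its rank-$K_n$ orthogonal projector. For two such projectors, let $d(\bP,\bP')=2^{-1/2}\|\bP-\bP'\|_F$. Their difference has rank at most $2k_n$, and
\[
\|\bP-\bP'\|_\op\le\min\{1,d(\bP,\bP')\},\qquad d(\bP,\bP')\le\sqrt{k_n}.
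\]
For tuples $\sP=(\bP_1,\ldots,\bP_N)$ and $\sP'$, define
\[
\rho(\sP,\sP')=\max_n\|\bP_n-\bP_n'\|_\op,\qquad
d_\otimes(\sP,\sP')=\frac{\|\bigotimes_n\bP_n-\bigotimes_n\bP_n'\|_F}{\sqrt{2K}}.
\]
We also use $\rho$ for the tuples $\sP_{-n}$ with mode $n$ deleted. With $d_n=d(\bP_n,\bP_n')$, multiplicativity of the trace gives $d_\otimes^2=1-\prod_n(1-d_n^2/K_n)$. Hence
\begin{equation}\label{eq:joint}
\max_n d_n^2/K_n\le d_\otimes^2\le\sum_nd_n^2/K_n.
\end{equation}

\subsection{Separable tensor elliptical distributions}

The vectorized observations are
\begin{equation}\label{eq:model}
x_m=\mu+R_m\Sigma^{1/2}u_m\quad(1\le m\le M),\qquad \Sigma=\Sigma_N\otimes\cdots\otimes\Sigma_1.
\end{equation}
The $u_m$ are independent and uniform on the unit sphere, and they are independent of the vector of positive radii $(R_1,\ldots,R_M)$. The radii may be dependent or deterministic. Each $\Sigma_n$ has trace $P_n$ and eigenvalues $\lambda_{n,1}\ge\cdots\ge\lambda_{n,P_n}>0$. We write $\Sigma_{-n}=\bigotimes_{j\ne n}\Sigma_j$, and $r=p/\|\Sigma\|_\op$ for the effective rank.

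\subsection{Spatial signs and the spatial median}

The spatial sign is $\mathfrak s(x)=x/\|x\|$, with $\mathfrak s(0)=0$. A sample spatial median $\widehat\mu$ is any measurably chosen minimizer of $F(\theta)=\sum_m\|x_m-\theta\|$. Put
\[
s_m=\mathfrak s(x_m-\mu),\qquad \hs_m=\mathfrak s(x_m-\widehat\mu),\qquad
\Omega=\E(s_ms_m^T),\qquad \hO=\frac1M\sum_m\hs_m\hs_m^T.
\]
The $s_m$ are independent, identically distributed and symmetric, and they do not involve the radii. The median lies in the convex hull of the observations, which are distinct almost surely. Its optimality condition gives
\begin{equation}\label{eq:score}
\Big\|\sum_m\hs_m\Big\|\le1,\qquad\text{and}\qquad \sum_m\hs_m=0\ \text{ if $\widehat\mu$ is not an observation}.
\end{equation}

\section{Spatial-sign-based multilinear principal component analysis}

We study Algorithm~1 of \cite{YLZF} without modification. Let $\widehat S_{m(n)}$ and $S_{m(n)}$ be the mode-$n$ unfoldings of $\hs_m$ and $s_m$. For symmetric $W$, define
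\[
\hG_n(W)=\frac1M\sum_m\widehat S_{m(n)}W\widehat S_{m(n)}^T,\qquad
\Gamma_n(W)=\E\{S_{m(n)}WS_{m(n)}^T\}.
\]
Then $\ip{\hG_n(W)}{H}=\ip{\hO}{W\otimes_nH}$, and likewise for the population matrices.

The SMPCA criterion is $\widehat\Psi(\sP)=\ip{\hO}{\bP_N\otimes\cdots\otimes\bP_1}$. The \emph{initial estimator} $\hP_n^{(0)}$ is a leading rank-$K_n$ eigenprojector of $\hG_n(I)$. Given a current tuple $\sP_{-n}$, an \emph{exact block update} $\hP_n^{\rm new}(\sP_{-n})$ is a leading rank-$K_n$ eigenprojector of $\hG_n(\bigotimes_{j\ne n}\bP_j)$. Equivalently, it maximizes $\widehat\Psi$ in its $n$th argument. A \emph{sweep} updates modes $1,\ldots,N$ in turn, and the algorithm repeats sweeps starting from the initial estimator. The upper bounds below hold however eigenvalue ties are resolved.

\section{Theoretical properties}

\subsection{Targets, assumptions and stochastic rates}

The target $\bP_n^\star$ is the leading rank-$K_n$ eigenprojector of $\Sigma_n$. Its eigengap is $\Delta_n=\lambda_{n,K_n}-\lambda_{n,K_n+1}$.

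\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Model \eqref{eq:model} holds, $M\ge2$, and $r\ge r_0$ for a constant $r_0>1$.
\item The variables $\xi_m=R_m/\sqrt p$ are independent and identically distributed, with $\E\xi_m^{-1}\ge c_\xi>0$ and $\E\xi_m^{-2}\le C_\xi$.
\item The condition number of $\Sigma$ is at most $\kappa_0$.
\item $\Delta_n>0$ for every $n$.
\end{enumerate}
\end{assumption}

Assumption~4.1 of \cite{YLZF} implies all four parts, because (c) gives $r\ge1+1/\kappa_0$. No relation between $M$ and $p$ is imposed. Throughout, $\delta\in(0,1)$ is fixed. Positive constants $C$ and $c$ may change from line to line. They depend only on $\delta$, $N$ and the constants in the parts of Assumption~\ref{ass} being used.

The radii enter the bounds through
\[
\eta=\min\left\{\sqrt M,\ \frac{M\sum_mR_m^{-2}}{(\sum_mR_m^{-1})^2}\right\}\in[1,\sqrt M],
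\qquad \phi(\eps)=\eps+\eta\eps^2.
\]
Under (b), $\eta\le C$ with probability at least $1-\delta$. For bounded $M$ this is trivial. For large $M$ it follows from Markov's inequality for $\sum\xi_m^{-2}$ and Chebyshev's inequality for $\sum\xi_m^{-1}$.

\begin{theorem}[Hanson--Wright inequality after median centering]\label{thm:hw}
Under Assumption~\ref{ass}(a), and conditionally on the radii, there are an event $\mathcal E$ of probability at least $1-\delta$ and a random scalar $\alpha\in[1/4,2]$ with the following property. For every deterministic symmetric $p\times p$ matrix $T$ and every $x\ge1$,
\[
\Prob\left[\mathcal E\cap\left\{|\ip{\hO-\alpha\Omega}{T}|>\frac Cr\left(\|T\|_F\sqrt{\frac xM}+\eta\|T\|_\op\frac xM\right)\right\}\right]\le e^{-x}.
\]
\end{theorem}

Neither $\mathcal E$ nor $\alpha$ depends on $T$, so the inequality can be applied to exponentially many matrices at once. The factor $\alpha$ does not affect eigenvectors. The gain over an operator-norm bound is that the fluctuation is governed by $\|T\|_F$ instead of $\|T\|_*$.

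\subsection{Population geometry}

By symmetry, $\Omega$ is diagonal in the product eigenbasis of $\Sigma$. Let $\omega_i$ and $\nu_i$ be the corresponding eigenvalues of $\Omega$ and $\Sigma$. The next result removes the condition-number factor from the gap bounds in Proposition~4.2 of \cite{YLZF}.

\begin{proposition}[Inheritance of eigengaps]\label{prop:gap}
Under Assumptions~\ref{ass}(a),(d), $\omega_i-\omega_j\ge(\nu_i-\nu_j)/(5p)$ whenever $\nu_i\ge\nu_j$. For every nonzero positive semidefinite $W$, the matrix $\Gamma_n(W)$ has leading eigenprojector $\bP_n^\star$, with eigengap at least $\Delta_n\tr(W\Sigma_{-n})/(5p)$. If (c) also holds, then $|\omega_i-\omega_j|\le C|\nu_i-\nu_j|/p$.
\end{proposition}

\subsection{Statistical properties}

\begin{theorem}[Initial loading-space error]\label{thm:init}
Under Assumptions~\ref{ass}(a),(d), with probability at least $1-\delta$,
\begin{equation}\label{eq:init}
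d(\hP_n^{(0)},\bP_n^\star)\le C\frac{\|\Sigma\|_\op}{\Delta_n}\sqrt{\frac{D_n}{Mp_{-n}}}
\end{equation}
for every mode $n$ such that
\begin{equation}\label{eq:side}
P_n^2\le p\qquad\text{or}\qquad \frac{\eta P_n^2}{Mp}\le c\frac{\Delta_n}{\|\Sigma\|_\op}.
\end{equation}
If Assumption~\ref{ass}(b) also holds, condition \eqref{eq:side} is not needed.
\end{theorem}

The inequality $P_n^2\le p$ fails for at most one mode, and it holds for all modes of a tensor with equal sides. For those modes the radii are completely unrestricted. Under (c), $\|\Sigma\|_\op\le\kappa_0$.

For the block updates, put
\[
\eps_n=\sqrt{\frac{D_n}{MK_{-n}}},\qquad
\beps_n=\sqrt{\frac{D}{MK_{-n}}},\qquad
g_n(\sP_{-n})=\frac{\Delta_n}{\|\Sigma\|_\op}\prod_{j\ne n}\frac{\tr(\bP_j\Sigma_j)}{K_j}.
\]
The relative gap $g_n$ is at most one. Under (c) it is at least $\Delta_n/\kappa_0$, since $\lambda_{n,P_n}\le1$.

\begin{theorem}[Uniform error of exact block updates]\label{thm:block}\leavevmode
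\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{ass}(a)--(d), with probability at least $1-\delta$, every mode $n$ and every current tuple $\sP_{-n}$ satisfy
\begin{equation}\label{eq:block}
d\{\hP_n^{\rm new}(\sP_{-n}),\bP_n^\star\}\le\frac C{\Delta_n}\sqrt{\frac D{MK_{-n}}}.
\end{equation}
On the same event, the tuple $\widehat\sP$ produced by any complete sweep, from any starting point, satisfies
\begin{equation}\label{eq:sweep}
d_\otimes(\widehat\sP,\sP^\star)\le C\sqrt{\frac D{MK}}\Big(\sum_n\Delta_n^{-2}\Big)^{1/2}.
\end{equation}
\item Under Assumptions~\ref{ass}(a),(d) alone, with probability at least $1-\delta$, every $n$ and every $\sP_{-n}$ satisfy
\begin{equation}\label{eq:local}
d\{\hP_n^{\rm new}(\sP_{-n}),\bP_n^\star\}\le
\frac C{g_n(\sP_{-n})}\big\{\phi(\eps_n)+\phi(\beps_n)\,\rho(\sP_{-n},\sP_{-n}^\star)\big\}.
\end{equation}
If $\phi(\beps_n)\le c\,g_n(\sP_{-n})$, then $\phi(\eps_n)$ can be replaced by $\eps_n$.
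\end{enumerate}
\end{theorem}

By the last part of Proposition~\ref{prop:gap}, the mode-wise rate in Theorem~4.7 of \cite{YLZF} is at least of order $\Delta_n^{-1}p\sqrt{K_n\log p/M}$. The bound \eqref{eq:block} is smaller by a factor of order at least $p\sqrt{K\log p/D}$, which is at least $\sqrt{p\log p/N}$. Part (ii) shows that mode $n$ pays only for its own $D_n$ parameters once the other modes are sufficiently accurate.

\subsection{Algorithmic convergence}

\begin{theorem}[Geometric convergence to the global maximizer]\label{thm:conv}
Under Assumptions~\ref{ass}(a),(c),(d), there is a constant $C_0$ such that, with probability at least $1-\delta$, the following holds whenever
\[
\zeta:=C_0\max_n\frac{(\lambda_{n,1}-\lambda_{n,P_n})\,\phi(\beps_n)}{\Delta_n^2}\le\frac12.
\]
Every block update is unique. The criterion $\widehat\Psi$ has exactly one coordinatewise maximizer $\widehat\sP^\infty$, which is its global maximizer. From any starting point, the tuple $\widehat\sP^{(t)}$ after $t$ sweeps satisfies $\rho(\widehat\sP^{(t)},\widehat\sP^\infty)\le\zeta^t$. Moreover,
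\[
\max_nd(\hP_n^\infty,\bP_n^\star)\le C\max_n\eps_n/\Delta_n.
\]
\end{theorem}

The radii affect the condition on $\zeta$ but not the last bound. Under (b), with gaps bounded away from zero, the condition reduces to $M\ge C\max_nD/K_{-n}$.

\subsection{Optimality and the cost of iteration}

For $0<\vartheta\le1$, consider independent Gaussian observations
\begin{equation}\label{eq:spike}
x_m\sim\mathcal N(\mu,\Sigma),\qquad \Sigma_n=\frac{I+\vartheta\bP_n^\star}{1+\vartheta K_n/P_n}\quad(1\le n\le N).
\end{equation}
They satisfy Assumption~\ref{ass} with $c_\xi=1$, $C_\xi=2$, $\kappa_0=2^N$ and $\vartheta/2\le\Delta_n\le\vartheta$.

\begin{theorem}[Lower bounds]\label{thm:lower}
In model \eqref{eq:spike}, the following hold with $c>0$ depending only on $N$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and every estimator $\widetilde\bP_n$,
\[
\sup_{\bP_n^\star}\Prob\left[d(\widetilde\bP_n,\bP_n^\star)\ge c\min\left\{\sqrt{k_n},\ \frac1\vartheta\sqrt{\frac{D_n}{Mp_{-n}}}\right\}\right]\ge\frac13.
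\]
\item Suppose $M\ge3$ and $\max_n\beps_n\le c\vartheta$. At every $\sP^\star$, with probability at least $1/4$, the output of every complete sweep of SMPCA and the global maximizer of $\widehat\Psi$ all satisfy
\[
d_\otimes(\widehat\sP,\sP^\star)\ge\frac c\vartheta\sqrt{\frac D{MK}}.
\]
\end{enumerate}
\end{theorem}

Part (i) is the classical bound for principal subspaces \cite{CMW,VL}, applied to the $Mp_{-n}$ mode-$n$ fibers. With Theorem~\ref{thm:init}, it shows that the initial estimator attains the minimax rate under Assumption~\ref{ass}, for all $M\ge2$, all dimensions and all ranks.

Part (ii) concerns the algorithm itself and shows that the order in \eqref{eq:sweep} is exact. If $P_n=P$ and $K_n=k$ for all $n$, the sweeps multiply the error rate of the initial estimator by $(P/k)^{(N-1)/2}$. The reason is that every fiber is informative about $\Sigma_n$ in a separable model, whereas a block update keeps only $K_{-n}$ linear combinations of the $p_{-n}$ fibers. In a fixed-dimensional low-rank-plus-noise model, Hung et al.\ \cite{Hung} proved the opposite ordering for MPCA and two-directional PCA.

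For arbitrary radii, a condition like \eqref{eq:side} cannot be avoided.

\begin{proposition}[A dominant mode with arbitrary radii]\label{prop:radii}
Let $\Sigma$ satisfy Assumptions~\ref{ass}(c),(d), and let $K_n=1$, $M\ge16$ and $p\ge C$. There are deterministic radii for which, with probability at least $1-\delta$,
\[
d(\hP_n^{(0)},\bP_n^\star)^2\ge1-Cp\sqrt M/P_n^2.
\]
\end{proposition}

For a fixed gap and $P_n^2\gg p$, the worst-case threshold over radii is therefore $M\asymp(P_n^2/p)^2$. Well above it, \eqref{eq:side} holds because $\eta\le\sqrt M$. Well below it, the estimate can be nearly orthogonal to the target.

\section{Discussion}

Under the assumptions of \cite{YLZF}, centering at the spatial median and discarding the radii cost only a constant factor, even when $M$ is bounded and $p$ diverges. The loss in rate comes from the alternating updates. When a well-conditioned separable model is credible, the results favor stopping at the initial estimator. They do not give this advice for low-rank-plus-noise data.

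The obstruction in Proposition~\ref{prop:radii} is caused by centering. One can instead use the signs of the differences $x_{2m}-x_{2m-1}$, a device familiar from multivariate Kendall's tau \cite{HL}. These signs are independent copies of $s_1$, so Lemma~\ref{lem:sign}(iv) gives Theorem~\ref{thm:hw} for them with $\eta=\alpha=1$. For that modified estimator, \eqref{eq:init} holds for all radii without \eqref{eq:side}.

Some questions remain. Our bounds allow $\|\Sigma\|_\op$ to diverge, but we claim sharpness only when it is bounded. We have also not optimized the dependence of the constants on $\delta$ and $N$.

\appendix

\section{Auxiliary results}

By translation equivariance we take $\mu=0$. In this appendix Assumption~\ref{ass}(a) holds and the radii are fixed. A random vector $\xi$ is called $\sigma$-sub-Gaussian if $\E e^{\ip a\xi}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. We use three published results.
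\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item \cite[Theorem~2.3]{Ad} Let $\xi$ be centered, with $\Prob\{|f(\xi)-\E f(\xi)|\ge t\}\le2e^{-t^2/\sigma^2}$ for all $t>0$ and all convex $1$-Lipschitz $f$. Then
\[
\Prob\{|\xi^TT\xi-\E\xi^TT\xi|\ge t\}\le2\exp\left[-c\min\left\{\frac{t^2}{\sigma^4\|T\|_F^2},\frac t{\sigma^2\|T\|_\op}\right\}\right].
\]
\item \cite{HKZ} If $\xi$ is $\sigma$-sub-Gaussian, then $\Prob\{\|T\xi\|>\sigma(\|T\|_F+\sqrt{2x}\|T\|_\op)\}\le e^{-x}$ for $x>0$.
\item \cite[Theorem~2.5]{Ts} Let $J\ge2$ and let $\theta_0,\ldots,\theta_J$ be pairwise at distance at least $2s$. Suppose the Kullback--Leibler divergences of their laws from that of $\theta_0$ are at most $a\log J$, with $0<a<1/8$. Then every estimator has, at some $\theta_j$, error at least $s$ with probability at least $\frac{\sqrt J}{1+\sqrt J}(1-2a-\sqrt{2a/\log J})$. For $a=1/50$ this exceeds $1/3$.
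\end{enumerate}

\subsection{Signs about the true center}

Put $\ell_m=\|\Sigma^{1/2}u_m\|$, so that $\|x_m\|=R_m\ell_m$. For symmetric $T$ and $w,w'\in\mathbb R^M$, define
\[
Y_m=s_m^TTs_m-\ip\Omega T,\qquad
Q_T(w,w')=\Big(\sum_lw_ls_l\Big)^TT\Big(\sum_mw_m's_m\Big)-\ip w{w'}\ip\Omega T.
\]
Let $z$ be standard Gaussian and $y=\Sigma^{1/2}z/\sqrt p$, so that $s_m$ has the law of $y/\|y\|$. The numbers $\nu_i/p$ sum to one and are at most $1/r$. Concavity of the logarithm therefore gives, for $t\ge0$,
\begin{equation}\label{eq:laplace}
e^{-t}\le\psi(t):=\E e^{-t\|y\|^2}=\prod_i(1+2t\nu_i/p)^{-1/2}\le(1+2t/r)^{-r/2}.
\end{equation}

\begin{lemma}\label{lem:sign}
For every $q\ge1$ and all deterministic $w,w'$:
\begin{enumerate}[label=(\roman*)]
\item $\E(\ell_m^4+\ell_m^5)\le10$, $\ \Prob(\ell_m<1/4)\le2e^{-r/4}$ and $\E(\ell_m^{-1}\mathbf 1\{\ell_m<1/4\})\le C/r$.
\item $s_m$ is $Cr^{-1/2}$-sub-Gaussian, and $\|\Omega\|_F^2\le\|\Omega\|_\op\le C/r$.
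\item $\|Q_T(w,w')\|_{L^q}\le C\|w\|\|w'\|(\sqrt q\|T\|_F+q\|T\|_\op)/r$.
\item If $w\in[0,1]^M$, then $\sum_mw_mY_m$ and $\sum_mw_m(|Y_m|-\E|Y_m|)$ have $L^q$ norms at most $C(\sqrt{Mq}\|T\|_F+q\|T\|_\op)/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\|y\|=\ell\,\|z\|/\sqrt p$, where $\ell$ has the law of $\ell_m$ and is independent of $\|z\|$. Jensen's inequality gives $\E\ell^j\le\E\|y\|^j$ for $j\ge2$ and for $j<0$. Hence $\E\ell^4\le3$ and $\E\ell^6\le15$, which gives the first claim. Taking $t=r$ in \eqref{eq:laplace},
\[
\Prob(\|y\|\le1/2)\le e^{r/4}3^{-r/2}\le e^{-r/4}.
\]
Since $\Prob(\|z\|>2\sqrt p)\le e^{-p/2}$ and $r\le p$, the second claim follows. For $b=(1+r_0)/2\in(1,r_0)$,
\[
\E\ell^{-b}\le\E\|y\|^{-b}\le C\int_0^\infty t^{b/2-1}(1+2t/r_0)^{-r_0/2}\,dt\le C.
\]
H\"older's inequality now gives the third claim.

(ii) The vector $y/\max(\|y\|,1/2)$ is a $2r^{-1/2}$-Lipschitz function of $z$. Its distance from $y/\|y\|$ is at most $\mathbf 1\{\|y\|<1/2\}$, which has sub-Gaussian norm at most $Cr^{-1/2}$. By Gaussian concentration, $s_m$ satisfies the hypothesis of (T1) with $\sigma=Cr^{-1/2}$. Apply this to linear functions and use $\tr\Omega=1$.

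(iii) By (T1),
\begin{equation}\label{eq:Y}
\|Y_m\|_{L^q}\le C(\sqrt q\|T\|_F+q\|T\|_\op)/r.
\end{equation}
Minkowski's inequality then bounds the diagonal part $\sum_mw_mw_m'Y_m$. The off-diagonal part equals $4\E_I(\xi_I^TT\xi_I')$, where $I$ is a uniformly random subset of the indices, $\xi_I=\sum_{l\in I}w_ls_l$ and $\xi_I'=\sum_{m\notin I}w_m's_m$. For fixed $I$ these vectors are independent and sub-Gaussian. Conditioning on $\xi_I'$ gives
\[
\|\xi_I^TT\xi_I'\|_{L^q}\le C\|w\|\sqrt{q/r}\,\big\|\,\|T\xi_I'\|\,\big\|_{L^q},
\]
and (T2) completes the bound.

(iv) Expanding the exponential and using \eqref{eq:Y} gives $\E e^{tY_m}\le\exp(Ct^2\|T\|_F^2/r^2)$ for $|t|\le cr/\|T\|_\op$. The same holds for $|Y_m|-\E|Y_m|$. Independence and Chernoff's bound give the claim.
\end{proof}

\subsection{Signs about the spatial median}

The next lemma represents median centering as a rescaling and a rank-one mixing of the independent signs. The coefficients are random, but they have a deterministic envelope.

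\begin{lemma}\label{lem:median}
There are constants $L\ge1$ and $M_0$ such that the following holds for $M\ge M_0$. There are deterministic $e_m\in(0,1]$ with
\[
\sum_me_m=L\sqrt M,\qquad\sum_me_m^2\le L^2\eta,
\]
and, with probability at least $1-\delta$, numbers $a_m,f_m$ with $|a_m-1|\le8e_m$ and $|f_m|\le256e_m/\sqrt M$, such that $\widetilde s_m=a_ms_m-f_m\sum_la_ls_l$ satisfies
\begin{equation}\label{eq:remainder}
\max_m\|\hs_m-\widetilde s_m\|\le C,\qquad\sum_m\|\hs_m-\widetilde s_m\|\le C\sqrt M/r.
\end{equation}
\end{lemma}

\begin{proof}
We intersect fewer than ten events, each of probability at least $1-\delta/10$. The constant $L$ is chosen first, then $M_0>L^2$ and a large constant $r_1$.

\emph{Step 1: the envelope.} Choose $t_0>0$ such that $e_m=\min(1,t_0/R_m)$ sums to $L\sqrt M$. Put $\tau_m=t_0/R_m$, $A_j=\sum e_m^j$ and $B=\sum(\tau_m-e_m)$. Then $\sum\tau_me_m=A_2+B$ and $A_2\le A_1$. By the Cauchy--Schwarz inequality,
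\[
\frac{\sum\tau_m^2}{(\sum\tau_m)^2}\ge\frac{(A_2+B)^2}{A_2(A_1+B)^2}\ge\frac{A_2}{A_1^2}.
\]
Together with $A_2\le L\sqrt M$, this gives $A_2\le L^2\eta$.

\emph{Step 2: localization.} For a unit vector $v$, put $h_m(v)=1-\ip{s_m}v^2$. The identity
\[
\|x_m-t_0v\|^2-\ip{s_m}{x_m-t_0v}^2=t_0^2h_m(v)
\]
implies
\[
\|x_m-t_0v\|-\|x_m\|+t_0\ip{s_m}v\ge\frac{t_0^2h_m(v)}{2(\|x_m\|+t_0)}\ge\frac{t_0e_mh_m(v)}{2(1+\ell_m)}.
\]
We have $\E\{\ell_m^2h_m(v)\}=1-v^T\Sigma v/p\ge1-1/r_0$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sign}(i) give
\[
\E\{h_m(v)/(1+\ell_m)\}\ge\gamma:=(1-1/r_0)^2/10.
\]
Each of the sums $\sum s_m$, $\sum e_m/(1+\ell_m)$ and $\sum e_ms_ms_m^T/(1+\ell_m)$ has mean squared deviation from its expectation at most $M$, in Euclidean or Frobenius norm. By Chebyshev's inequality, simultaneously for all unit $v$,
\[
F(t_0v)-F(0)\ge t_0\sqrt M(\gamma L/2-C_\delta),
\]
where $C_\delta$ depends only on $\delta$. Fix $L$ so that the right side is positive. Convexity of $F$ gives $t:=\|\widehat\mu\|<t_0$.

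Put $\beta_m=\min(1,t/\|x_m\|)$, so that $\|\hs_m-s_m\|\le2\beta_m$. Let $J_1=\{m:\ell_m<1/4\}$. Since $\beta_m\le e_m\max(1,\ell_m^{-1})$, Lemma~\ref{lem:sign}(i) and Markov's inequality give
\begin{equation}\label{eq:J1}
\beta_m\le4e_m\quad(m\notin J_1),\qquad\sum_{m\in J_1}\beta_m\le C\sqrt M/r.
\end{equation}
If $r\le r_1$, the lemma follows with $a_m=1$ and $f_m=0$. Assume now that $r>r_1$. The constants $C$ below do not depend on $r_1$.

\emph{Step 3: regular observations.} The variable $\|\sum s_m\|^2$ has mean $M$ and variance $2M(M-1)\|\Omega\|_F^2\le CM^2/r$. For large $r_1$ we may thus assume $\|\sum s_m\|\ge\sqrt M/2$. By \eqref{eq:score}, $2\sum\beta_m\ge\sqrt M/2-1$, so for $M\ge16$
\begin{equation}\label{eq:betalow}
\sum_m\beta_m\ge\sqrt M/8.
\end{equation}
In particular $t>0$. From now on $v=\widehat\mu/t$. Define
\[
J_2=\{m\notin J_1:\|x_m-\widehat\mu\|<\max(\|x_m\|,t)/2\},\qquad J=J_1\cup J_2.
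\]
For $m\notin J$, put $a_m=\|x_m\|/\|x_m-\widehat\mu\|$ and $b_m=t/\|x_m-\widehat\mu\|$. Then
\begin{equation}\label{eq:ab}
\hs_m=a_ms_m-b_mv,\qquad|a_m-1|\le b_m,\qquad\beta_m/2\le b_m\le2\beta_m\le8e_m.
\end{equation}
For $m\in J_2$, the angle between $s_m$ and $v$ is less than $\pi/6$. Also $\|x_m\|<2t$, so $e_m\ge\beta_m/4>1/8$.

\emph{Step 4: exceptional observations.} We claim that
\begin{equation}\label{eq:exc}
\sum_{m\in J}\beta_m+\Big\|\sum_m\hs_m\Big\|\le C\sqrt M/r.
\end{equation}
Suppose first that $M\ge r^4$. Chebyshev's inequality gives $\|\sum e_m(s_ms_m^T-\Omega)\|_F\le CM^{1/4}$. Hence
\[
\tfrac3{32}|J_2|\le\sum_me_m\ip{s_m}v^2\le L\sqrt M\|\Omega\|_\op+CM^{1/4}\le C\sqrt M/r.
\]
With \eqref{eq:score} and \eqref{eq:J1}, this proves \eqref{eq:exc}.

Suppose next that $M<r^4$, and put $\epsilon=1/(1000L)$. By Lemma~\ref{lem:sign}(i),(ii), outside an event of probability $Cr^8e^{-cr}$, the set $J_1$ is empty and
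\[
\max_{l\ne m}|\ip{s_l}{s_m}|\le\epsilon,\qquad\max_j\Big|\sum_{m\ne j}\ip{s_m}{s_j}\Big|\le\epsilon\sqrt M.
\]
Two signs indexed by $J_2$ would have inner product above $1/2$, so $|J|\le1$. Suppose $J=\{j\}$. By \eqref{eq:score}, $|\ip{s_j}{\sum_{m\ne j}\hs_m}|\le2$. Then \eqref{eq:betalow} and \eqref{eq:ab} give
\[
\frac{\sqrt M}{32}-\frac14\le\ip v{s_j}\sum_{m\ne j}b_m\le2+\Big|\sum_{m\ne j}a_m\ip{s_m}{s_j}\Big|\le2+(1+8L)\epsilon\sqrt M.
\]
This is false for large $M$. So $J$ is empty, $\widehat\mu$ is not an observation, and the left side of \eqref{eq:exc} is zero.

\emph{Step 5: eliminating the median.} Set $a_m=1$ and $b_m=0$ for $m\in J$, and let $b=\sum b_m$. For large $r_1$, \eqref{eq:betalow}--\eqref{eq:exc} give $b\ge\sqrt M/32$. Moreover,
\[
\sum_la_ls_l-bv=\sum_m\hs_m+\sum_{m\in J}(s_m-\hs_m),
\]
so $\|b^{-1}\sum_la_ls_l-v\|\le C/r$. Take $f_m=b_m/b$. Then $\|\hs_m-\widetilde s_m\|$ is at most $Ce_m/r$ for $m\notin J$ and at most $2\beta_m$ for $m\in J$. This proves \eqref{eq:remainder}.
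\end{proof}

\subsection{Perturbation of eigenprojectors}

The following facts are standard. The first is the curvature lemma of \cite{VL}.

\begin{lemma}\label{lem:pert}
Let the symmetric matrix $A$ have leading rank-$k$ eigenprojector $\bP$ with eigengap $\gamma>0$. Let $\hP$ be a leading rank-$k$ eigenprojector of $A+E$, with $E$ symmetric.
\begin{enumerate}[label=(\roman*)]
\item $\gamma\,d(\bP',\bP)^2\le\ip A{\bP-\bP'}$ for every rank-$k$ projector $\bP'$.
\item $\gamma\,d(\hP,\bP)^2\le\ip E{\hP-\bP}$.
\item If $\|E\|_\op\le\gamma/4$, then $d(\hP,\bP)\le4\|(I-\bP)E\bP\|_F/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_a\in[0,1]$ be the diagonal entries of $\bP'$ in an ordered eigenbasis of $A$. Then $\sum_{a\le k}(1-w_a)=\sum_{a>k}w_a=d(\bP',\bP)^2$, which gives (i). Part (ii) follows because $\ip{A+E}{\hP-\bP}\ge0$. For (iii), add the two diagonal blocks of $E$ to $A$. The resulting matrix has leading eigenprojector $\bP$ and gap at least $\gamma/2$. Apply (ii) to the remaining off-diagonal perturbation.
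\end{proof}

\section{Proofs of the main results}

Whenever finitely many events are intersected, $\delta$ is divided among them.

\subsection{Proof of Theorem~\ref{thm:hw}}

Let $q=\lceil x\rceil$ and $\Lambda=(\sqrt{Mq}\|T\|_F+\eta q\|T\|_\op)/r$. It suffices to bound $M|\ip{\hO-\alpha\Omega}T|$, on $\mathcal E$, by a variable with $L^q$ norm at most $C\Lambda$. Markov's inequality then gives the theorem. Write $\iota_m$ for the coordinate vectors of $\mathbb R^M$ and $\mathbf 1$ for their sum.

\emph{Large samples.} Let $M\ge M_0$ and let $\mathcal E$ be the event of Lemma~\ref{lem:median}. By \eqref{eq:remainder}, replacing $\hs_m$ by $\widetilde s_m$ changes $M\ip\hO T$ by at most $C\|T\|_\op\sqrt M/r\le C\Lambda$. On $\mathcal E$, define
\[
M\alpha=\|a\|^2-2\sum_ma_m^2f_m+\|f\|^2\|a\|^2,
\]
and put $\alpha=1$ elsewhere. We have $\|f\|^2\le C\eta/M\le C/\sqrt M$, and hence $|\alpha-1|\le C/\sqrt M$, with $C$ depending only on $L$. Enlarging $M_0$ gives $\alpha\in[1/2,2]$. With $a\circ f=(a_mf_m)_m$, expansion yields
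\begin{equation}\label{eq:expand}
\sum_m\widetilde s_m^TT\widetilde s_m-M\alpha\ip\Omega T=\sum_ma_m^2Y_m-2Q_T(a\circ f,a)+\|f\|^2Q_T(a,a).
\end{equation}
Introduce the deterministic box $\mathcal C=\{w:|w_m|\le e_m\text{ for all }m\}$ and
\[
Z(T)=\sup\{|Q_T(w,w')|:w\in\mathcal C,\ w'\in\mathcal C\cup\{\mathbf 1\}\}.
\]
Since $a-\mathbf 1\in8\,\mathcal C$ and $a\circ f\in CM^{-1/2}\mathcal C$, the absolute value of \eqref{eq:expand} is at most
\[
\Big|\sum_mY_m\Big|+C\sum_me_m|Y_m|+\frac C{\sqrt M}\,\frac{\eta}{\sqrt M}\,|Q_T(\mathbf 1,\mathbf 1)|+\frac C{\sqrt M}Z(T).
\]
The first three terms have $L^q$ norm at most $C\Lambda$. This follows from Lemma~\ref{lem:sign}(iii),(iv), the bound $\sum e_m\E|Y_m|\le C\sqrt M\|T\|_F/r$, and $\eta\le\sqrt M$. It remains to prove $\|Z(T)\|_{L^q}\le C\sqrt M\Lambda$.

Split $T=T'+T''$ spectrally, where $T'$ keeps the $\min(q,p)$ eigenvalues of largest absolute value. Then $Z(T)\le Z(T')+Z(T'')$ and $\|T''\|_\op\le\|T\|_F/\sqrt q$. By bilinearity,
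\[
Z(T'')\le\sum_le_l|Q_{T''}(\iota_l,\mathbf 1)|+\sum_{l,m}e_le_m|Q_{T''}(\iota_l,\iota_m)|.
\]
Lemma~\ref{lem:sign}(iii) gives $\|Z(T'')\|_{L^q}\le CM\sqrt q\|T\|_F/r\le C\sqrt M\Lambda$.

Let $\Pi$ project on the range of $T'$, which has dimension at most $q$. Put
\[
U_0=\Big\|\Pi\sum_ms_m\Big\|,\qquad
U_1=\sup_{w\in\mathcal C}\Big\|\Pi\sum_mw_ms_m\Big\|=\sup_{u=\Pi u,\ \|u\|\le1}\sum_me_m|\ip u{s_m}|.
\]
By (T2), $\|U_0\|_{L^{2q}}\le C\sqrt{Mq/r}$. For fixed $u$, the last sum has mean at most $C\sqrt{M/r}$ and is $C\sqrt{\eta/r}$-sub-Gaussian after centering. It is a seminorm in $u$, so $U_1$ is at most twice its maximum over a $1/2$-net of at most $5^q$ points. This maximum costs a factor $\sqrt5$ in $L^{2q}$. Thus
\[
\|U_1\|_{L^{2q}}\le C(\sqrt M+\sqrt{\eta q})/\sqrt r\le C\sqrt{Mq/r}.
\]
Also $|\ip\Omega{T'}|\le Cq\|T\|_\op/r$, and $|\ip w{w'}|\le L\sqrt M$ in the definition of $Z$. Therefore
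\[
Z(T')\le\|T\|_\op\{U_1(U_0+U_1)+C\sqrt Mq/r\},
\]
and the Cauchy--Schwarz inequality gives
\[
\|Z(T')\|_{L^q}\le C\sqrt M\,\|T\|_\op(\sqrt{Mq}+\sqrt\eta\,q)/r\le C\sqrt M\Lambda.
\]

\emph{Bounded samples.} Let $M<M_0$. The Gram matrix $G$ of $s_1,\ldots,s_M$ satisfies $\E\|G-I\|_F^2\le CM_0^2/r$. Hence there is a constant $r_2$ such that, for $r>r_2$, the event $\mathcal E=\{\|G-I\|_\op\le1/2\}$ has probability at least $1-\delta$.

Since $\widehat\mu$ lies in the span of the observations, $\hs_m=\sum_lH_{ml}s_l$ for a matrix $H$. On $\mathcal E$ we have $\|\hs_m\|^2/2\le\sum_lH_{ml}^2\le2\|\hs_m\|^2$. At most one $\hs_m$ is zero, so $\alpha:=\|H\|_F^2/M\in[1/4,2]$. Then
\[
M|\ip{\hO-\alpha\Omega}T|=\Big|\sum_mQ_T(H_{m\cdot},H_{m\cdot})\Big|\le C\sum_{l,m}|Q_T(\iota_l,\iota_m)|,
\]
and Lemma~\ref{lem:sign}(iii) applies. If $r\le r_2$, take $\alpha=1$ and use $|\ip{\hO-\Omega}T|\le2\|T\|_\op$. \qed

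\medskip
We record a consequence. Since $\eta\le\sqrt M$, integrating the tail bound gives
\[
\E\{\mathbf 1_{\mathcal E}\ip{\hO-\alpha\Omega}T^2\}\le C\|T\|_F^2/(r^2M).
\]
Apply this to $T=W\otimes_n(v_av_b^T+v_bv_a^T)$, where the $v_a$ are the eigenvectors of $\Sigma_n$, and sum over the $D_n$ pairs $a\le K_n<b$. For each deterministic symmetric $W$, Markov's inequality shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:offdiag}
\|(I-\bP_n^\star)\{\hG_n(W)-\alpha\Gamma_n(W)\}\bP_n^\star\|_F\le C\frac{\|W\|_F}r\sqrt{\frac{D_n}M}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:gap}}

Writing $\|y\|^{-2}=\int_0^\infty e^{-t\|y\|^2}dt$ gives the integral representation of \cite{DTV}, namely $\omega_i=(\nu_i/p)\int_0^\infty\psi(t)(1+2t\nu_i/p)^{-1}dt$. Hence
\[
\omega_i-\omega_j=\frac{\nu_i-\nu_j}p\int_0^\infty\frac{\psi(t)\,dt}{(1+2t\nu_i/p)(1+2t\nu_j/p)}.
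\]
By \eqref{eq:laplace} and $\nu_i,\nu_j\le p$, the integrand is at least $e^{-5t}$. This proves the lower bound. If $r\ge3$, the integral is at most $r/(r-2)\le3$. If $r<3$ and (c) holds, every $\nu_i/p$ is at least $1/(3\kappa_0)$, so the integral is at most $3\kappa_0/2$.

Index the product basis by $(a,i)$, where $a$ refers to mode $n$. Since $\Omega$ is diagonal in this basis, $\Gamma_n(W)$ is diagonal in the eigenbasis of $\Sigma_n$, with entries
\begin{equation}\label{eq:diag}
\sum_i\omega_{(a,i)}W_{ii},\qquad1\le a\le P_n.
\end{equation}
Here $W_{ii}$ is computed in the product eigenbasis of $\Sigma_{-n}$; compare Theorem~4.3 of \cite{YLZF}. Summing the lower bound with the weights $W_{ii}\ge0$ gives the stated gap. \qed

\subsection{Proof of Theorem~\ref{thm:init}}

Put $g=\Delta_n/\|\Sigma\|_\op\le1$, $\eps=P_n/\sqrt{Mp}$, and
\[
A=\frac r{p_{-n}}\alpha\Gamma_n(I),\qquad E=\frac r{p_{-n}}\hG_n(I)-A.
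\]
By Proposition~\ref{prop:gap}, $A$ has leading eigenprojector $\bP_n^\star$ and gap at least $g/20$. Apply Theorem~\ref{thm:hw} with $x=CP_n$ to $T=I\otimes_nuu^T$, where $u$ ranges over a $1/4$-net of the unit sphere with at most $9^{P_n}$ points. This gives $\|E\|_\op\le C\phi(\eps)$. By \eqref{eq:offdiag},
\[
\|(I-\bP_n^\star)E\bP_n^\star\|_F\le C\sqrt{D_n/(Mp_{-n})}.
\]
For a small enough $c$, Lemma~\ref{lem:pert}(iii) proves \eqref{eq:init} whenever $\phi(\eps)\le2cg$.

If $\eps>cg$, then \eqref{eq:init} follows from $d\le\sqrt{k_n}$ and $k_n\eps^2\le2D_n/(Mp_{-n})$. If $\eps\le cg$, it remains to check $\eta\eps^2\le cg$. This is the second condition in \eqref{eq:side}. It also follows from $\eta\eps\le1$, which holds if $P_n^2\le p$, because $\eta\le\sqrt M$. Under (b), $\eta\eps\le1$ holds on the event $\eta\le C$ once $c$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

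We combine Theorem~\ref{thm:hw} with a covering of the loading spaces. Uniform bounds of this kind are common in the analysis of alternating tensor algorithms \cite{ZX,Lyu}. Write $W=\bigotimes_{j\ne n}\bP_j$, and define $W'$ and $W^\star$ in the same way from $\sP_{-n}'$ and $\sP_{-n}^\star$. Put
\[
A_n(W)=\frac r{K_{-n}}\alpha\Gamma_n(W),\qquad E_n(W)=\frac r{K_{-n}}\hG_n(W)-A_n(W).
\]
Both are linear in $W$. By Proposition~\ref{prop:gap}, $A_n(W)$ has leading eigenprojector $\bP_n^\star$ and gap at least $g_n(\sP_{-n})/20$.

\emph{Covering.} For $0<h\le1$, let $\mathcal H_h$ be the set of symmetric $P_n\times P_n$ matrices $H$ of rank at most $2k_n$ with $\|H\|_F\le1$ and $\|H\|_\op\le h$. Put $|E|_h=\sup_{H\in\mathcal H_h}\ip EH$. For symmetric $E$, the norm $|E|_1$ dominates both $\|E\|_\op$ and $\|(I-\bP_n^\star)E\bP_n^\star\|_F$. For $j\ne n$, let $\mathcal B_j$ consist of $\bP_j^\star$ and all symmetric $P_j\times P_j$ matrices of rank at most $k_j$ and spectral norm at most one.

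Consider the symmetric $P\times P$ matrices of rank at most $k$ in the spectral or Frobenius unit ball. They have an $\epsilon$-net, in the same norm, of size $(C/\epsilon)^{k(P+1)}$. To see this, write them as $V\Lambda V^T$ and cover $V$ and the diagonal matrix $\Lambda$ by volume. Take $\epsilon=1/(4N)$. Then $\mathcal B_j$ has a spectral $\epsilon$-net of size $e^{CD_j}$, in which $\bP_j^\star$ is used only to represent itself. Intersecting the cells of a Frobenius cover and a spectral cover gives a net of $\mathcal H_h$ of size $e^{CD_n}$, with accuracy $\epsilon$ in Frobenius norm and $\epsilon h$ in spectral norm.

In each of these sets, the difference between a point and its representative splits spectrally into $\epsilon$ times a sum of two members of the set. Hence the supremum of the absolute value of a multilinear form over their product is at most its maximum over the nets plus $2N\epsilon=1/2$ times the supremum itself.

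For $U_j\in\mathcal B_j$ and $H\in\mathcal H_h$, the matrix $T=(\bigotimes_{j\ne n}U_j)\otimes_nH$ has $\|T\|_F\le\sqrt{K_{-n}}$ and $\|T\|_\op\le h$. Theorem~\ref{thm:hw} with $x=CD$ and a union bound give
\begin{equation}\label{eq:net}
\sup_{U_j\in\mathcal B_j}\Big|E_n\Big(\bigotimes_{j\ne n}U_j\Big)\Big|_h\le C(\beps_n+\eta h\beps_n^2)
\end{equation}
for $h=1$ and for $h=h_n:=\min(1,1/\beps_n)$. Covering only $\mathcal H_1$, with $x=CD_n$, and using \eqref{eq:offdiag}, we also get
\begin{equation}\label{eq:oracle}
|E_n(W^\star)|_1\le C\phi(\eps_n),\qquad\|(I-\bP_n^\star)E_n(W^\star)\bP_n^\star\|_F\le C\eps_n.
\end{equation}
Every difference $\bP_j-\bP_j'$ is $\|\bP_j-\bP_j'\|_\op$ times a sum of two members of $\mathcal B_j$. In particular, every $\bP_j$ is a sum of three members. Expanding $W$, and telescoping $W-W'$ over the modes, turns \eqref{eq:net} into
\begin{equation}\label{eq:lip}
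|E_n(W)|_{h_n}\le C\eta\beps_n,\qquad|E_n(W-W')|_1\le C\phi(\beps_n)\rho(\sP_{-n},\sP_{-n}'),
\end{equation}
simultaneously for all tuples.

\emph{Part (i).} Let $d=d(\hP_n^{\rm new},\bP_n^\star)>0$ and $H=(\hP_n^{\rm new}-\bP_n^\star)/(\sqrt2d)$. Then $H\in\mathcal H_1$ and $\|H\|_\op\le1/d$. Lemma~\ref{lem:pert}(ii) gives
\begin{equation}\label{eq:basic}
g_n(\sP_{-n})\,d\le C\ip{E_n(W)}H.
\end{equation}
If $d\ge\beps_n$, then $H\in\mathcal H_{h_n}$, so $d\le C\eta\beps_n/g_n$ by \eqref{eq:lip}. If $d<\beps_n$, the same bound holds because $g_n\le1\le\eta$. Under (b) and (c) we have $\eta\le C$ and $g_n\ge\Delta_n/\kappa_0$, which proves \eqref{eq:block}. Since $\beps_n^2/K_n=D/(MK)$, \eqref{eq:sweep} follows from \eqref{eq:joint}.

\emph{Part (ii).} Write $E_n(W)=E_n(W^\star)+E_n(W-W^\star)$. Then \eqref{eq:oracle}--\eqref{eq:basic} give \eqref{eq:local}. The same decomposition gives $\|E_n(W)\|_\op\le C\phi(\beps_n)$ and
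\[
\|(I-\bP_n^\star)E_n(W)\bP_n^\star\|_F\le C\{\eps_n+\phi(\beps_n)\rho(\sP_{-n},\sP_{-n}^\star)\}.
\]
The last assertion follows from Lemma~\ref{lem:pert}(iii). \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Work on the event on which \eqref{eq:oracle} and \eqref{eq:lip} hold, and put $\sigma_n=\lambda_{n,1}-\lambda_{n,P_n}\ge\Delta_n$. For large $C_0$, the condition $\zeta\le1/2$ implies $\phi(\beps_n)\le c\Delta_n$. By Weyl's inequality, every $A_n(W)+E_n(W)$ then has gap at least $c\Delta_n$. So all updates are unique.

Let $\hP$ and $\hP'$ be the updates at $\sP_{-n}$ and $\sP_{-n}'$. Put $d=d(\hP,\hP')$ and $\rho=\rho(\sP_{-n},\sP_{-n}')$. Applying Lemma~\ref{lem:pert}(i) to both sample matrices and adding gives
\begin{equation}\label{eq:two}
c\Delta_nd^2\le\ip{A_n(W-W')}{\hP-\hP'}+\ip{E_n(W-W')}{\hP-\hP'}.
\end{equation}
By \eqref{eq:lip}, the second term is at most $C\phi(\beps_n)\rho d$.

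Since $\tr(\hP-\hP')=0$, we may replace $A_n(W-W')$ in the first term by $B=A_n(W-W')-bI$, where $b$ is any of its eigenvalues. By \eqref{eq:diag}, $B$ commutes with $\bP_n^\star$. Telescoping gives $\|W-W'\|_*\le2NK_{-n}\rho$. Hence \eqref{eq:diag} and the upper bound in Proposition~\ref{prop:gap} yield $\|B\|_\op\le C\sigma_n\rho$.

Let $U=\hP-\bP_n^\star$ and $U'=\hP'-\bP_n^\star$. Idempotence gives
\[
\bP_n^\star U\bP_n^\star-(I-\bP_n^\star)U(I-\bP_n^\star)=-U^2,
\]
so $\ip BU=-\ip{(2\bP_n^\star-I)B}{U^2}$, and likewise for $U'$. Therefore
\[
|\ip B{U-U'}|\le\|B\|_\op(\|U\|_F+\|U'\|_F)\|U-U'\|_F\le C\sigma_n\rho\,\frac{\phi(\beps_n)}{\Delta_n}\,d,
\]
where the last step uses \eqref{eq:local}. Substituting in \eqref{eq:two},
\begin{equation}\label{eq:contract}
d\{\hP_n^{\rm new}(\sP_{-n}),\hP_n^{\rm new}(\sP_{-n}')\}\le C\frac{\sigma_n\phi(\beps_n)}{\Delta_n^2}\,\rho(\sP_{-n},\sP_{-n}').
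\end{equation}

For large $C_0$, each update is thus $\zeta$-Lipschitz in $\rho$. By induction over the modes, so is a sweep. The space of tuples is complete and has diameter at most one, so the contraction principle gives a unique fixed point and the bound $\zeta^t$. Since updates are unique, the fixed points are exactly the coordinatewise maximizers. A global maximizer exists by compactness and is one of them.

Finally, Theorem~\ref{thm:block}(ii) at the fixed point gives $d_n\le C\eps_n/\Delta_n+\frac12\max_jd_j$ for $d_n=d(\hP_n^\infty,\bP_n^\star)$. Take the maximum over $n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{A bound for independent fibers.} Suppose that one observes $n_0$ independent $\mathcal N(0,I+\vartheta\bP_n^\star)$ vectors, together with an independent variable whose law does not depend on $\bP_n^\star$. We show that every estimator has, at some $\bP_n^\star$, error at least
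\begin{equation}\label{eq:fano}
c\min\{\sqrt{k_n},\ \vartheta^{-1}\sqrt{D_n/n_0}\}
\end{equation}
with probability at least $1/3$. The Kullback--Leibler divergence between two parameters at distance $d$ is $n_0\vartheta^2d^2/\{2(1+\vartheta)\}$.

For $B\in\mathbb R^{(P_n-K_n)\times K_n}$, let $\bP_B$ project on the graph of $B$. Then
\[
d(\bP_B,\bP_{B'})=\|(I+B'B'^T)^{-1/2}(B-B')(I+B^TB)^{-1/2}\|_F.
\]
This lies between $\|B-B'\|_F/2$ and $\|B-B'\|_F$ when $B$ and $B'$ have spectral norm at most one.

For an absolute constant $C_1$, at least half of the matrices with entries $\pm1$ have spectral norm at most $C_1\sqrt{P_n}$. By Hoeffding's inequality, a Hamming ball of radius $D_n/4$ contains a fraction at most $e^{-D_n/8}$ of all sign matrices. Greedy selection, starting from a pair $\pm B$, gives $J\ge\max(2,e^{D_n/8}/2)$ matrices $B_j$ with this norm bound and pairwise Hamming distances at least $D_n/4$. In particular $\log J\ge D_n/16$.

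Use the parameters $\bP_0$ and $\bP_{hB_j}$, where $h=\min\{(C_1\sqrt{P_n})^{-1},(20\vartheta\sqrt{n_0})^{-1}\}$. They are pairwise at distance at least $h\sqrt{D_n}/2$. Their divergences from $\bP_0$ are at most $D_n/800\le(\log J)/50$. Now (T3) gives \eqref{eq:fano}.

\emph{Part (i).} Reveal $\mu$ and $\Sigma_{-n}$. Whitening the other modes leaves $n_0=Mp_{-n}$ independent fibers.

\emph{Part (ii).} Choose $n$ with the largest $D_n$, so that $\beps_n\le\sqrt N\eps_n$. Consider first the update $\hP^\circ=\hP_n^{\rm new}(\sP_{-n}^\star)$ at the true tuple. Let $V$ and $V_\perp$ be orthonormal bases of the range and kernel of $W^\star$, formed by eigenvectors of $\Sigma_{-n}$. Split the unfolded observations into $Z_m=X_{m(n)}V$ and $Z_m'=X_{m(n)}V_\perp$. These two families are independent. The Gram matrix $G'=(\ip{Z_l'}{Z_m'})_{l,m}$ is unchanged by a rotation of mode $n$, so its law does not depend on $\bP_n^\star$.

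For $M\ge3$ the observations are almost surely not collinear, and the median is unique. It is a convex combination $\sum_lw_lx_l$. Such weights, and the distances $\|x_m-\widehat\mu\|$, can be computed from the full Gram matrix $(\ip{Z_l}{Z_m})_{l,m}+G'$. Hence
\[
\hG_n(W^\star)=\frac1M\sum_m\frac{(Z_m-\sum_lw_lZ_l)(Z_m-\sum_lw_lZ_l)^T}{\|x_m-\widehat\mu\|^2},
\]
with $0/0=0$, is a function of $(Z_1,\ldots,Z_M,G')$. Up to known scale factors, the $Z_m$ consist of $n_0=MK_{-n}$ independent fibers, so \eqref{eq:fano} applies to $\hP^\circ$.

Resolve any eigenvalue tie in $\hP^\circ$ uniformly at random. Then $\hP^\circ$ is equivariant in law under rotations of mode $n$, and its error has the same distribution at every $\bP_n^\star$. Since $\eps_n\le\vartheta$, at every parameter
\[
\Prob\{d(\hP^\circ,\bP_n^\star)\ge c_1\eps_n/\vartheta\}\ge1/3
\]
for an absolute constant $c_1>0$.

Intersect this event with one of probability at least $11/12$ on which $\eta\le C$ and Theorems~\ref{thm:init}--\ref{thm:conv} and \eqref{eq:contract} hold. Here $\sigma_j=\Delta_j\ge\vartheta/2$, so $\zeta\le1/2$ for small $c$, and no block update has a tie. Every initial or updated projector in mode $j$ is within $C\beps_j/\vartheta\le Cc$ of $\bP_j^\star$. For every tuple $\sP_{-n}$ made of such projectors, \eqref{eq:contract} gives
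\[
d\{\hP_n^{\rm new}(\sP_{-n}),\hP^\circ\}\le Cc\,\beps_n/\vartheta\le c_1\eps_n/(2\vartheta)
\]
when $c$ is small enough. This covers every sweep of SMPCA and the global maximizer. Their mode-$n$ errors are therefore at least $c_1\eps_n/(2\vartheta)$. The claim follows from \eqref{eq:joint} and $\eps_n^2/K_n\ge D/(NMK)$. \qed

\subsection{Proof of Proposition~\ref{prop:radii}}

Let $m_0=\lfloor\sqrt M/4\rfloor\ge\sqrt M/8$. Take $R_m=\tau$ for $m\le m_0$ and $R_m=1$ otherwise. Since $r\ge p/\kappa_0$ is large, the variance bound in Step~3 of Lemma~\ref{lem:median} gives
\[
\Big\|\sum_{m>m_0}s_m\Big\|\ge\sqrt{M-m_0}/2>m_0
\]
with probability at least $1-\delta/3$. On this event, zero does not minimize $m_0\|\theta\|+\sum_{m>m_0}\|x_m-\theta\|$, which is the uniform limit of $F$ as $\tau\to0$. So $\widehat\mu$ stays away from zero, and $\hs_1,\ldots,\hs_{m_0}$ are eventually unit vectors whose mutual distances tend to zero.

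A unit tensor has a mode-$n$ unfolding with squared spectral norm at least $1/p_{-n}$. For a small enough deterministic $\tau$, it follows that $\|\hG_n(I)\|_\op\ge m_0/(2Mp_{-n})$ with probability at least $1-2\delta/3$.

Let $v$ and $\widehat v$ be unit vectors spanning $\bP_n^\star$ and $\hP_n^{(0)}$. Theorem~\ref{thm:hw} with $T=I\otimes_nvv^T$ and Lemma~\ref{lem:sign}(ii) give $v^T\hG_n(I)v\le C/P_n$ with probability at least $1-\delta/3$. Since $\hG_n(I)$ is positive semidefinite,
\[
1-d(\hP_n^{(0)},\bP_n^\star)^2=\ip{\widehat v}v^2\le\frac{v^T\hG_n(I)v}{\|\hG_n(I)\|_\op}\le\frac{Cp\sqrt M}{P_n^2}.\tag*{\qedsymbol}
\]

\end{document}
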